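# Sharp Convergence Rates for Optimal Stopping via Randomized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many neurons the randomized least squares Monte Carlo algorithm (RLSM) of Herrera, Krach, Ruyssen and Teichmann needs in high dimensions. We study the plain algorithm, with Gaussian hidden weights, ordinary least squares, one set of training paths and no truncation. For Markov processes with square integrable payoffs, it converges whenever the number $K$ of neurons tends to infinity more slowly than the number of paths. In the Black–Scholes model with $d$ stocks, $N$ dates and $K=d^\kappa$ neurons, its worst-case error over bounded payoffs has order $(1-1/N)^{\lceil\kappa\rceil/2}$ for large $d$ and non-integer $\kappa>1$. This order cannot be improved by other features or by training the hidden layer. For basket options, we prove convergence with numbers of neurons and paths that do not depend on $d$.

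## 1. Introduction

The holder of a Bermudan option has to decide at each date whether to exercise or to wait. The standard numerical method, due to Longstaff and Schwartz (2001), estimates the value of waiting by regressing simulated cash flows on basis functions. When there are many stocks, a good basis is hard to find.

Herrera et al. (2024) proposed to use the neurons of a randomly drawn hidden layer as basis. Their algorithm, RLSM, performs well in experiments with up to 2000 stocks. Their main theorem says that the computed price converges as the number $m$ of paths and the number $K$ of neurons grow. It has two formal versions. The first takes $m\to\infty$ before $K\to\infty$ and excludes ties between payoff and estimated continuation value. The second truncates the algorithm and assumes moments of order $p>2$. Neither gives a rate in $K$ or any control of the dimension.

In this paper, we first remove these restrictions and prove convergence under the growth condition $K/m\to0$. We then give explicit rates in the Black–Scholes model, without any regularity assumption on the payoff. With the leaky ReLU activation and payoffs in $[0,1]$, accuracy $\varepsilon$ is reached with
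$$K=(Cd)^{\lceil 2N\log(4N/\varepsilon)\rceil+1}$$
neurons and, up to logarithms, $KN^3/\varepsilon^2$ paths. A lower bound shows that the exponent of $d$ has to grow like $\log(1/\varepsilon)$, and for fixed $N$ we identify the optimal exponent up to a bounded additive term. Finally, we show that for basket options the dependence on $d$ disappears.

## 2. Optimal stopping via randomized least squares Monte Carlo

### 2.1 Option price and continuation value

Let $N\ge2$ and let $(X_n)_{0\le n\le N}$ be a Markov process in $\mathbb R^d$ with deterministic $X_0$. The discounted payoffs are $Z_n=g_n(X_n)$, with $g_n$ measurable. We always assume that $G=\max_{1\le n\le N}|Z_n|$ is square integrable. The price $U_0$ and the continuation values $Q_n$ are given by
$$U_N=Z_N,\qquad Q_n=\mathbb E[U_{n+1}\mid X_n],\qquad U_n=\max(Z_n,Q_n).$$

### 2.2 Algorithm

The activation function $\sigma$ is Lipschitz and not affine, and $K\ge2$.

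**Algorithm 1 (RLSM, Herrera et al., 2024).**

1. Draw independent $w_l\sim\mathcal N(0,I_d/d)$ and $b_l\sim\mathcal N(0,1)$ for $l\le K$. Let $V$ be the span of the constant $1$ and the neurons $\sigma(w_l^\top x+b_l)$.
2. Independently, simulate paths $X^1,\dots,X^{2m}$. Set $\hat\tau_N=N$.
3. For $n=N-1,\dots,1$, let $\hat Q_n$ minimize $\sum_{i\le m}(f(X_n^i)-Z^i_{\hat\tau_{n+1}})^2$ over $f\in V$. On each path set $\hat\tau_n=n$ if $Z_n\ge\hat Q_n(X_n)$, and $\hat\tau_n=\hat\tau_{n+1}$ otherwise.
4. Return $p_0=\max\big(Z_0,\frac1m\sum_{i>m}Z^i_{\hat\tau_1}\big)$.

Step 1 amounts to applying standard Gaussian weights to $x/\sqrt d$. If the minimizer in step 3 is not unique, any measurable choice is allowed.

### 2.3 Guarantees of convergence

The formal version of our first result is Theorem 5 in Appendix A.

**Theorem 1 (informal).** *The price $p_0$ converges to $U_0$ whenever $K\to\infty$ and $K/m\to0$. If $G\in L^p$ with $2<p\le\infty$, the statistical error is $O((K/m)^{1/2-1/p})$.*

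## 3. Optimal stopping in high dimensions

### 3.1 Stock model and inputs of the network

We consider $d$ Black–Scholes stocks with an invertible volatility matrix, driven by a Brownian motion $W$, and exercise dates $nT/N$. For $n\ge1$, the vector
$$Y_n=W_{nT/N}\big/\sqrt{nT/N}$$
is an invertible affine function of the log-prices. Unless stated otherwise, the input of the network is $X_n=Y_n$. This input is standard Gaussian, and consecutive inputs have correlation $\rho_n=\sqrt{n/(n+1)}$. We write $\rho=\rho_{N-1}=\sqrt{1-1/N}$.

### 3.2 Guarantees of convergence

The next statement is our main result. It is made precise in Theorems 9 and 12 and Corollary 13.

**Theorem 2 (informal).** *Let RLSM use $K=d^\kappa$ neurons, with $\kappa>1$ not an integer, and at least $K\log^5K$ paths. As $d\to\infty$, its worst-case error over payoffs with values in $[0,1]$ lies between*
$$\rho^{\lceil\kappa\rceil}/4000\qquad\text{and}\qquad\min(N,\,1+2N^2/\kappa)\,\rho^{\lceil\kappa\rceil}.$$
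*The lower bound also holds for any other $K$ basis functions and for trained ReLU networks of fixed depth with $K$ parameters.*

For fixed $N$, the smallest exponent that guarantees accuracy $\varepsilon$ is therefore
$$\kappa=\frac{2\log(1/\varepsilon)}{\log\big(N/(N-1)\big)}+O(1).$$

The idea of the upper bound is that one step of the model smooths the cash flow of every stopping rule. A single random layer approximates all these smoothed cash flows at once. We can thus compare each regression with the continuation value of the rule that was actually learned, so that errors add up over the dates without being amplified.

Basket options are much easier than the worst case (Theorem 10).

**Theorem 3 (informal).** *For basket options with weights of order $1/d$, RLSM reaches any given accuracy with numbers of neurons and paths that depend neither on $d$ nor on the correlations.*

### 3.3 Possible extensions

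The approximation result behind Theorem 2 only requires Gaussian inputs. It therefore extends to non-Markovian models, such as fractional Brownian motion, when the driving noise is used as input (Corollary 11).

## 4. Related work

### 4.1 Convergence of least squares Monte Carlo

Clément et al. (2002) proved convergence in the iterated limit, and Egloff (2005) introduced tools of statistical learning. The closest general estimate is that of Zanger (2020). In the form used by Herrera et al. (2024), it concerns truncated regressions and carries a factor $6^N$. With the best truncation level, its statistical term has order $(K\log m/m)^{(p-2)/(2p+4)}$. Theorem 5 gives $2^N$ and $(K/m)^{(p-2)/(2p)}$ without truncation, and still yields convergence for $p=2$.

Glasserman and Yu (2004) showed that estimating regression coefficients can require exponentially many paths. There is no conflict, since we only control exercise decisions. Multerer et al. (2026) analyze a different algorithm, based on low-rank kernel approximations.

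### 4.2 Randomized neural networks

Gonon (2023) proved rates for learning European prices with random features. His constant is polynomial in $d$ times the Lebesgue $L^1$ norm of the payoff, which can be infinite for a bounded payoff. Gonon (2024) proved that small deep networks for optimal stopping exist under structural assumptions on payoff and dynamics. He et al. (2026) obtain the rate $K^{-1/2}+\sqrt{K\log K/m}$ for random feature policies in stochastic control. They assume a bounded state space, a Fourier condition on a benchmark policy, and exact minimization of the empirical objective. These results do not give a rate for RLSM.

That slightly more than $d^k$ random features behave like polynomials of degree $k$ was found by Ghorbani et al. (2021) and Mei et al. (2022), for regression as $d\to\infty$. Hsu et al. (2021) give matching width bounds for Lipschitz functions. Proposition 6 is a non-asymptotic version of this phenomenon, uniform over all targets.

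### 4.3 Techniques

Lemma 7 is a variant of Bach (2017, Proposition 1). Representing polynomials through random ReLU biases is standard, see Damian et al. (2022). The comparison with the value of the learned rule goes back to Bagnell et al. (2003), and a related argument appears in Becker et al. (2019). The chaining of squares in Theorem 9 follows Rudelson (1999) and Guédon et al. (2007). Lower bounds through combinatorial dimension are in the spirit of Maiorov and Ratsaby (1999).

## 5. Conclusion

In the Black–Scholes model, RLSM has polynomial cost in $d$ for fixed accuracy and number of dates. Its width has the optimal exponent, up to an additive constant, among architectures chosen independently of the terminal payoff. Our rates use normalized log-prices as inputs, and we make no claim about rates for raw prices. We also do not claim that the factor $2^N$ in Theorem 5 is optimal.

## Appendix A. Convergence of RLSM for general Markov processes

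### A.1 Definitions

Throughout, $C$ and $c$ are positive constants that depend at most on $\sigma$. Let $\mu$ be the law of a path and $\mu_m$ the empirical measure of the training paths. Their $L^2$ norms are $\|\cdot\|$ and $\|\cdot\|_m$. Functions attached to date $n$ are evaluated at $X_n$.

Let $\hat\Pi_n$ be the orthogonal projection of $(\mathbb R^m,\|\cdot\|_m)$ onto $\{(f(X^i_n))_{i\le m}:f\in V\}$. On the sample we have $\hat Q_n=\hat\Pi_nZ_{\hat\tau_{n+1}}$. The rule $\hat\tau_n$ belongs to the set $\mathcal T_n$ of stopping times
$$\min\{j\ge n:Z_j\ge f_j(X_j)\}\wedge N,\qquad f_j\in V.$$
All suprema over these rules are taken over jointly measurable families with Euclidean parameters, so they are universally measurable.

We write $\xi=(\xi_i)$ for independent random signs and $T_\lambda$ for clipping to $[-\lambda,\lambda]$. For $0<t\le1$ let
$$\Delta(F,t)=\inf_{\lambda\ge0}\big(\lambda\sqrt t+\|(|F|-\lambda)_+\|\big)=\inf_{F'}\big(\sqrt t\,\|F'\|_\infty+\|F-F'\|\big).$$
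This is a norm in $F$. It is monotone in $|F|$, is not increased by conditional expectations, and is at least $\sqrt t\|F\|$. For $F\in L^2$ it tends to $0$ with $t$. The choice $\lambda=\|F\|_{L^p}t^{-1/p}$ gives
$$\Delta(F,t)\le2\|F\|_{L^p}\,t^{1/2-1/p}.$$

From now on $t=KN\log(eN)/m$, and we assume $t\le1$. The loss of the learned rule is $\mathcal L=Q_0-\mu(Z_{\hat\tau_1})\ge0$. Since the evaluation paths are independent of that rule,
$$\mathbb E|p_0-U_0|\le\mathbb E\mathcal L+\|G\|/\sqrt m\le\mathbb E\mathcal L+\Delta(G,t).\tag{1}$$

### A.2 Preliminary results

We use symmetrization, contraction and Dudley's inequality (Ledoux and Talagrand, 1991). The last states that for $0\in\mathcal H\subset\mathbb R^m$ with Euclidean covering numbers $\mathcal N(\eta)$,
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_i\xi_ih_i\Big|\le C\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta.$$

The sets $\{g_j\ge f\}$, $f\in V$, have VC dimension at most $K+1$ (Wenocur and Dudley, 1981). For every probability measure $\nu$ and $\eta\le1$, a class of VC dimension at most $D$ has an $\eta$-net of size $(C/\eta)^D$ for the distance $\nu(B\triangle B')$ (Haussler, 1995). Applying this at each date shows that
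$$\mathcal T_j\text{ has an $\eta$-net of size at most }(CN/\eta)^{2KN}\text{ for the distance }\nu(\tau\ne\tau').\tag{2}$$

**Lemma 4.** *Fix the hidden layer. Let $F_1,\dots,F_N$ be functions of the path with $|F_l|\le F^*\in L^2$. For all $j$ and $n$,*
$$\mathbb E\sup_{\tau\in\mathcal T_j}|\mu_m(\xi F_\tau)|\le\mathbb E\sup_{\tau\in\mathcal T_j}\|\hat\Pi_n(\xi F_\tau)\|_m\le C\Delta(F^*,t).$$

*Proof.* The first inequality holds because $1\in V$. Replacing each $F_l$ by $T_\lambda F_l$ changes the middle term by at most $\|(F^*-\lambda)_+\|$. It thus suffices to prove the bound $C\lambda\sqrt t$ when $|F_l|\le\lambda$.

Condition on the paths and fix $f\in V$ with $\|f\|_m=1$. For the probability measure $\nu=f^2\mu_m$ we have
$$\|fF_\tau-fF_{\tau'}\|_m\le2\lambda\,\nu(\tau\ne\tau')^{1/2}.$$
By (2) and Dudley's inequality, $S_f=\sup_\tau|\mu_m(\xi fF_\tau)|$ has mean at most $C\lambda\sqrt t$. Changing $\xi_i$ changes $S_f$ by at most $2\lambda|f(X_n^i)|/m$. The bounded differences inequality gives
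$$\mathbb P(S_f>\mathbb ES_f+s)\le e^{-ms^2/(2\lambda^2)}.$$
The unit sphere of the range of $\hat\Pi_n$ has a $\frac12$-net of at most $5^{K+1}$ points, and $\sup_\tau\|\hat\Pi_n(\xi F_\tau)\|_m\le2\max_fS_f$ over this net. By a union bound, the expectation is at most $C\lambda(\sqrt t+\sqrt{K/m})\le C\lambda\sqrt t$. ∎

### A.3 Convergence result

**Theorem 5.** *Let $a_K=\max_{1\le n<N}\inf_{f\in V}\|Q_n-f(X_n)\|$. Conditionally on the hidden layer,*
$$\mathbb E|p_0-U_0|\le2^N\big(a_K+CN\Delta(G,t)\big).$$
*If $\sigma$ is bounded or all $X_n$ are square integrable, then $p_0\to U_0$ in $L^1$ whenever $K\to\infty$ and $K/m\to0$.*

*Proof.* Let $r_N=0$. For $j<N$, let $r_j=(Q_j-Z_j)_+$ on $\{Z_j\ge\hat Q_j\}$ and $r_j=(Z_j-Q_j)_+$ elsewhere. Then $0\le r_j\le|\hat Q_j-Q_j|$. Moreover, $U_j-r_j$ equals $Z_j$ where the rule stops and $Q_j$ where it continues. Telescoping gives, on every path,
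$$Z_{\hat\tau_{n+1}}-Q_n=M_{\hat\tau_{n+1}}-\sum_{j=n+1}^{\hat\tau_{n+1}}r_j,\qquad M_l=\sum_{j=n+1}^l(U_j-Q_{j-1}).\tag{3}$$
Let $e_n=\|\hat Q_n-Q_n\|_m$. Applying $\hat\Pi_n$ to (3) yields
$$e_n\le\|(I-\hat\Pi_n)Q_n\|_m+\sup_{\tau\in\mathcal T_{n+1}}\|\hat\Pi_nM_\tau\|_m+\sum_{n<j<N}e_j.$$

The first term has mean at most $a_K$. For the second, condition on $(X_n^i)_{i\le m}$. Then $\hat\Pi_n$ is fixed, the paths are independent, and $M_\tau$ is centered for each fixed $\tau$. We may therefore insert random signs at the cost of a factor 2. Each $|U_j|$ and $|Q_{j-1}|$ is bounded by a conditional expectation of $G$, so $\Delta(\max_l|M_l|,t)\le2N\Delta(G,t)$. By Lemma 4, the second term has mean at most $CN\Delta(G,t)$. Backward induction now gives
$$\sum_{n=1}^{N-1}\mathbb Ee_n\le2^{N-1}\big(a_K+CN\Delta(G,t)\big).$$

Integrating (3) with $n=0$ against $\mu$, we get
$$\mathcal L\le\sum_{j=1}^{N-1}\mu(r_j)\le\sum_{j=1}^{N-1}\big(e_j+(\mu-\mu_m)(r_j)\big).$$
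Here $r_j=F_{\hat\tau_j}$, where $F_j=(Q_j-Z_j)_+$ and $F_l=(Z_j-Q_j)_+$ for $l>j$. Symmetrization and Lemma 4 give $\mathbb E(\mu-\mu_m)(r_j)\le C\Delta(G,t)$. Together with (1), this proves the inequality.

For the last claim, note that $(w,b)\mapsto\sigma(w^\top X_n+b)$ is continuous into $L^2$, and that the sequence $(w_l,b_l)_{l\ge1}$ is almost surely dense. The closed span of the random neurons therefore contains all neurons. Since $\sigma$ is Lipschitz and not affine, some difference $\sigma(\cdot+s)-\sigma$ is bounded and non-constant. Networks with such an activation are dense in $L^2$ of every finite measure (Hornik, 1991, Theorem 1). Hence $a_K\to0$ almost surely, and $a_K\le\|G\|$ gives $\mathbb Ea_K\to0$. ∎

## Appendix B. Convergence rates of RLSM for Gaussian inputs

### B.1 Definitions

From now on we also assume that $\sigma''$ is a finite signed measure. This covers tanh, softplus and the leaky ReLU $\max(y,sy)$ with $0\le s<1$.

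Let $\gamma_d$ be the standard Gaussian measure and $H_\alpha$ its orthonormal Hermite polynomials. For $h=\sum_\alpha h_\alpha H_\alpha\in L^2(\gamma_d)$, let $h^{(j)}$ be the part with $|\alpha|=j$, and let $P_kh=\sum_{j\le k}h^{(j)}$.

We allow weights $w\sim\mathcal N(0,\operatorname{diag}(v))$ with $v_j>0$ and $\sum_jv_j=1$. Put $u=w/|w|$ and $\Omega_0=\{\frac12\le|w|\le3\}$. Since $\mathbb E|w|^4\le3$, the inequalities of Paley–Zygmund and Markov give $\mathbb P(\Omega_0)\ge\frac3{16}-\frac19>\frac1{14}$.

We rescale the neurons to
$$\psi_{w,b}(x)=\mathbf 1_{\Omega_0}\frac{\sigma(w^\top x+b)}{c_\sigma(1+|b|)},$$
where the constant $c_\sigma$ is chosen so that $|\psi_{w,b}(x)|\le(1+|u^\top x|)/2$. Then $\|\psi_{w,b}\|\le1$ and $\psi_l=\psi_{w_l,b_l}\in V$. We write $\psi=(\psi_1,\dots,\psi_K)$. The operator $\Sigma=\mathbb E[\psi_1\otimes\psi_1]$ on $L^2(\gamma_d)$ has trace at most 1.

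### B.2 Preliminary results

**Proposition 6.** *Let $v_j=1/d$, $k\ge1$ and $\delta\in(0,1)$. There are a constant $A=A(\sigma,k,\delta)$ and a function $\zeta$ of the hidden layer with*
$$\mathbb E\zeta\le\omega:=\delta+\sqrt{Ad^k\log(K)/K}$$
*such that, for $P=P_k$, every $Q\in L^2(\gamma_d)$ admits $\theta\in\mathbb R^K$ with*
$$|\theta|\le\|Q\|,\qquad\|Q-\theta^\top\psi\|\le\zeta\|Q\|+\|(I-P)Q\|.\tag{4}$$
*For the leaky ReLU one can take $A=C^k\delta^{-C}$.*

We first reduce the statement to an operator inequality.

**Lemma 7.** *If an orthogonal projection $P$ satisfies $P\preceq a\Sigma+\delta^2I$, then (4) holds with $\mathbb E\zeta\le\delta+C\sqrt{a\log(K)/K}$.*

*Proof.* Let $R_i=(I+\sum_{l\le i}\psi_l\otimes\psi_l)^{-1}$ and $B_i=\Sigma^{1/2}R_i\Sigma^{1/2}$. The ridge regression identity
$$\min_\theta\big(\|Q-\theta^\top\psi\|^2+|\theta|^2\big)=\|R_K^{1/2}Q\|^2$$
and $R_K\preceq I$ give (4) with $\zeta=\|R_K^{1/2}P\|$. By assumption,
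$$\zeta^2=\|R_K^{1/2}PR_K^{1/2}\|\le a\|B_K\|+\delta^2.$$
It remains to show that $\mathbb E\|B_K\|\le C\log(K)/K$.

By the Sherman–Morrison formula, $0\preceq B_{i+1}\preceq B_i-\frac12y\otimes y$ with $y=\Sigma^{1/2}R_i\psi_{i+1}$. Given the first $i$ neurons, $y\otimes y$ has mean $B_i^2$. For integers $p\ge1$, Jensen's inequality in an eigenbasis of $B_{i+1}$ shows that $\operatorname{tr}B_{i+1}^p\le\operatorname{tr}(B_{i+1}B_i^{p-1})$. Hence $z(i,p)=\mathbb E\operatorname{tr}B_i^p$ satisfies
$$z(i+1,p)\le z(i,p)-\tfrac12z(i,p+1).$$
In particular, $z$ is non-increasing in $i$. Summing over $s$ steps gives $z(i+s,p+1)\le\frac2sz(i,p)$. Since $z(0,1)\le1$, we obtain $z(ps,p+1)\le(2/s)^p$. With $p=\lceil\log K\rceil$ and $s=\lfloor K/p\rfloor$, this yields
$$\mathbb E\|B_K\|\le(2/s)^{p/(p+1)}\le4ep/K.\qquad∎$$

The next lemma concerns dimension one. For $h\in L^2(\gamma_1)$ let
$$\Phi(b)=\langle h,\sigma(r\cdot+b)\rangle,\qquad O_r(h)=\int\frac{\Phi(b)^2}{c_\sigma^2(1+|b|)^2}\,\gamma_1(db).$$

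**Lemma 8.** *For $l\ge1$ and $\delta\in(0,1)$ there is $A_1(l,\delta)$ such that, for all $r\in[\frac12,3]$ and $h\in L^2(\gamma_1)$,*
$$\|P_lh\|^2\le A_1\,O_r(h)+\delta^2\|(I-P_l)h\|^2.$$
*For the leaky ReLU one can take $A_1=C^l\delta^{-C}$.*

*Proof.* Suppose that no $A_1$ works. Then there are $r_i$ and $h_i$ with $\|P_lh_i\|=1$, $\|(I-P_l)h_i\|\le1/\delta$ and $O_{r_i}(h_i)\to0$. Along a subsequence, $r_i\to r$ and $h_i\to h$ weakly, with $\|P_lh\|=1$. The associated functions $\Phi_i$ converge pointwise to $\Phi$, so $\Phi=0$ by Fatou's lemma.

Let $\varphi$ be the Gaussian density. The distribution $\Phi''=0$ is the convolution of $\sigma''$ with $y\mapsto(h\varphi)(-y/r)/r$. The Fourier transform of $\sigma''$ is continuous and does not vanish on some interval. That of $h\varphi$ is entire. Hence $h=0$, a contradiction.

Now let $\sigma$ be the leaky ReLU. We may assume $P_lh\ne0$ and put $p=P_lh/\|P_lh\|$. For $y_0\ge1$, multiply $p$ by a smooth cutoff with values in $[0,1]$ that equals 1 on $[-y_0,y_0]$, vanishes outside $[-y_0-1,y_0+1]$ and has two derivatives bounded by $C$. Call the product $q$.

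Since $\|p'\|\le\sqrt l$ and $\|p''\|\le l$, we have $\|q''\|\le Cl$. Gaussian hypercontractivity gives $\|p\|_{L^4}\le3^{l/2}$, and therefore
$$\|p-q\|\le2\cdot3^{l/2}e^{-y_0^2/8}\le\delta/4\qquad\text{for }y_0^2=C(l+\log(1/\delta)).$$
As $\sigma''$ is $c_0>0$ times the Dirac mass at 0,
$$q(y)=\frac1{c_0r}\int q''(s)\,\sigma(r(y-s))\,ds.$$
By the Cauchy–Schwarz inequality,
$$\langle h,q\rangle^2\le C\|q''\|^2\int_{|s|\le y_0+1}\frac{\Phi(-rs)^2}{\varphi(s)}\,ds\le Cl^2e^{Cy_0^2}\,O_r(h).$$
Finally,
$$\|P_lh\|=\langle h,p\rangle\le|\langle h,q\rangle|+\tfrac\delta4\big(\|P_lh\|+\|(I-P_l)h\|\big).$$
Rearranging and squaring gives the claim. ∎

*Proof of Proposition 6.* Let $h\in L^2(\gamma_d)$ and $Y\sim\gamma_d$. For a unit vector $u$ put $h_u(y)=\mathbb E[h(Y)\mid u^\top Y=y]$. Then
$$\langle h,\Sigma h\rangle=\mathbb E\big[\mathbf 1_{\Omega_0}O_{|w|}(h_u)\big].\tag{5}$$
The $j$-th Hermite coefficient of $h_u$ is the homogeneous polynomial
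$$c_j(u)=\mathbb E[h(Y)H_j(u^\top Y)]=\sum_{|\alpha|=j}\sqrt{j!/\alpha!}\;h_\alpha u^\alpha.$$
The Hermite part of degree $|\alpha|$ of the monomial $y^\alpha$ is $\sqrt{\alpha!}\,H_\alpha(y)$. Hence, for any $v$,
$$\mathbb E\,c_j(w)^2\ge j!\sum_{|\alpha|=j}v^\alpha h_\alpha^2.\tag{6}$$

For $v_j=1/d$, the direction $u$ is uniform and independent of $|w|$. Let $D_j=d(d+2)\cdots(d+2j-2)/j!$, with $D_0=1$. This sequence is non-decreasing, $D_j\le(2d)^j$, and $\mathbb E|w|^{2j}=j!D_j/d^j$. So (6) gives
$$\mathbb E\,c_j(u)^2\ge\|h^{(j)}\|^2/D_k\qquad(j\le k).$$
Next, the map $h^{(j)}\mapsto c_j$ composed with its adjoint is the integral operator on the sphere with kernel $(u^\top u')^j$. By Schur's test its norm is at most $\mathbb E|u_1|^j$. Since $\mathbb Eu_1^{2k}=(2k-1)!!/(k!D_k)\le2^k/D_k$, we get
$$\mathbb E\,c_j(u)^2\le2^k\|h^{(j)}\|^2/D_k\qquad(j>2k).$$

Apply Lemma 8 to $h_u$ with parameters $2k$ and $2^{-k/2}\delta$, and integrate over $\Omega_0$. By (5) and the last two bounds,
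$$\mathbb P(\Omega_0)\frac{\|P_kh\|^2}{D_k}\le A_1\langle h,\Sigma h\rangle+\mathbb P(\Omega_0)\frac{\delta^2\|h\|^2}{D_k}.$$
Thus $P_k\preceq14A_1(2d)^k\,\Sigma+\delta^2I$, and Lemma 7 concludes the proof. ∎

### B.3 Convergence results

Let $E_nh=\mathbb E[h(X_{n+1})\mid X_n=\cdot\,]$. When $X_n\sim\gamma_d$, define
$$\beta_{n,k}=\sup\big\{\|(I-P_k)E_nh\|:\|h(X_{n+1})\|\le1\big\}.$$
In the Black–Scholes model, Mehler's formula $E_nH_\alpha=\rho_n^{|\alpha|}H_\alpha$ gives $\beta_{n,k}=\rho_n^{k+1}$.

**Theorem 9.** *Assume that each of $X_1,\dots,X_{N-1}$ has law $\gamma_d$ and that $\bar t=KN\log^4(em)/m\le1$. With $k$, $\delta$ and $\omega$ as in Proposition 6,*
$$\mathbb E|p_0-U_0|\le\|G\|\Big(\sum_{n=1}^{N-1}\beta_{n,k}+N\omega\Big)+CN\Delta(G,\bar t).$$

*Proof.* We may assume $\|G\|=1$. Note that $KN\le m$ and $t\le\bar t$. Fix the hidden layer and a date $1\le n<N$. For $\tau\in\mathcal T_{n+1}$ and $\lambda>0$, let $Q^\tau=\mathbb E[Z_\tau\mid X_n]$ and $Q_\lambda^\tau=\mathbb E[T_\lambda Z_\tau\mid X_n]$, both defined through the transition kernels.

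*Step 1: approximation on the sample, uniformly in $\tau$.* By the Markov property, $Q_\lambda^\tau$ is the image under $E_n$ of a function of norm at most 1. Proposition 6 provides $|\theta_\tau|\le1$ such that $h_\tau=Q^\tau_\lambda-\theta_\tau^\top\psi$ satisfies $\|h_\tau\|\le\zeta+\beta_{n,k}$. We bound the covering numbers of $\{h_\tau\}\cup\{0\}$ for the seminorm $\|h\|_{\infty,m}=\max_{i\le m}|h(X_n^i)|$.

Let $\nu$ be the average over $i\le m$ of the laws of the future path started at $X_n^i$. Then
$$\|Q_\lambda^\tau-Q_\lambda^{\tau'}\|_{\infty,m}\le2\lambda m\,\nu(\tau\ne\tau').$$
By (2), the log-covering number of $\{Q^\tau_\lambda\}$ at radius $\eta\le2\lambda$ is at most $2KN\log(CNm\lambda/\eta)$.

Let $\Psi=\max_{i\le m}|\psi(X_n^i)|$. The pointwise bound on $\psi_l$ gives $\mathbb E\Psi^2\le CK\log(em)$. At radius $\eta\le\Psi$, the log-covering number of $\{\theta^\top\psi:|\theta|\le1\}$ is at most
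$$\min\big(K\log(3\Psi/\eta),\;C\Psi^2\log(em)/\eta^2\big).$$
The first bound is volumetric. The second is the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3): for any seminorm $\|\cdot\|_*$, the Euclidean unit ball has log-covering number at most $C(\mathbb E\|Y\|_*/\eta)^2$, with $Y$ standard Gaussian.

We use the first bound below $\Psi/\sqrt K$ and the second above it. The entropy integral $J=\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta$ of $\{h_\tau\}\cup\{0\}$ then satisfies
$$J\le C\lambda\sqrt{KN\log(em)}+C\Psi\log^{3/2}(em),\qquad(\mathbb EJ^2/m)^{1/2}\le C(\lambda+1)\sqrt{\bar t}.$$

Let $S^2=\mathbb E\sup_\tau\|h_\tau\|_m^2$, which is finite. For $h$ and $h'$ in the class,
$$\|h^2-h'^2\|_m\le2\sup_\tau\|h_\tau\|_m\,\|h-h'\|_{\infty,m}.$$
Symmetrization, Dudley's inequality and the Cauchy–Schwarz inequality therefore give
$$S^2\le(\zeta+\beta_{n,k})^2+CS\,(\mathbb EJ^2/m)^{1/2}.$$
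Hence $S\le\zeta+\beta_{n,k}+C(\lambda+1)\sqrt{\bar t}$. Now $\theta_\tau^\top\psi\in V$ and $|Q^\tau-Q_\lambda^\tau|\le\mathbb E[(G-\lambda)_+\mid X_n]$. Optimizing over $\lambda$ yields
$$\mathbb E\sup_\tau\|(I-\hat\Pi_n)Q^\tau\|_m\le\zeta+\beta_{n,k}+C\Delta(G,\bar t).$$

*Step 2: the regression error.* Symmetrization conditionally on $(X_n^i)_{i\le m}$ and Lemma 4 give
$$\mathbb E\sup_\tau\|\hat\Pi_n(Z_\tau-Q^\tau)\|_m\le C\Delta(G,t).$$
Let $\tilde Q_n$ be the function $Q^\tau$ for $\tau=\hat\tau_{n+1}$. Together with Step 1, we obtain
$$\mathbb E\|\hat Q_n-\tilde Q_n\|_m\le\zeta+\beta_{n,k}+C\Delta(G,\bar t).\tag{7}$$

*Step 3: the loss.* Define
$$\ell_n=\max(Z_n,\tilde Q_n)-Z_n\mathbf 1_{Z_n\ge\hat Q_n}-\tilde Q_n\mathbf 1_{Z_n<\hat Q_n}.$$
Then $0\le\ell_n\le|\hat Q_n-\tilde Q_n|$, so (7) bounds $\mathbb E\mu_m(\ell_n)$.

The function $\ell_n$ has the form $\max(Z_n,Q^\tau)-\mathbb E[Z_{\tau'}\mid X_n]$ with $\tau\in\mathcal T_{n+1}$ and $\tau'\in\mathcal T_n$. We symmetrize, remove the maximum by contraction, and remove the conditional expectations by Jensen's inequality. With Lemma 4 this gives
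$$\mathbb E(\mu-\mu_m)(\ell_n)\le2\sum_{j\in\{n,n+1\}}\mathbb E\sup_{\tau\in\mathcal T_j}\mu_m(\xi Z_\tau)\le C\Delta(G,t).$$

Since $\tilde Q_n\le Q_n$, we have $U_n-\max(Z_n,\tilde Q_n)\le Q_n-\tilde Q_n$. Consequently,
$$\mu(U_n-Z_{\hat\tau_n})\le\mu(U_{n+1}-Z_{\hat\tau_{n+1}})+\mu(\ell_n).$$
Thus $\mathcal L\le\sum_{n=1}^{N-1}\mu(\ell_n)$. Averaging over the hidden layer and using (1) completes the proof. ∎

For baskets, we center and scale each log-price separately. The input is then $X_n=\Lambda Y_n$, where $\Lambda\Lambda^\top$ is the correlation matrix.

**Theorem 10.** *Use these inputs and the leaky ReLU. Assume that $\|G\|\le L$ and that, for $n\ge1$, $g_n$ is locally Lipschitz with $d\,\mathbb E|\nabla g_n(X_n)|^2\le L^2$. If $\varepsilon\in(0,1)$ and $K\ge\exp\big(CN(N+\log\frac1\varepsilon)^2\big)$, then*
$$\mathbb E|p_0-U_0|\le L\varepsilon+CN2^N\Delta(G,t).$$

For a call or put on an arithmetic basket with weights $O(1/d)$ and bounded model parameters, each partial derivative has $L^2$ norm $O(1/d)$. Hence $L$ and $\|G\|_{L^4}$ are bounded uniformly in $d$, which gives Theorem 3.

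*Proof.* After rotating $W$, we may assume that $\Lambda^\top\Lambda/d=\operatorname{diag}(v)$, with $\sum_jv_j=1$. As functions of $Y_n$, the neurons then have the weights of Appendix B.1. Put
$$\delta=2^{-N}\varepsilon/4,\qquad\eta=(\delta/N)^2,\qquad k=\lceil2N\log(1/\delta)\rceil,\qquad\mathcal I=\{j:v_j\ge\eta\}.$$
Let $P_{\mathcal I}$ be the conditional expectation given the coordinates in $\mathcal I$. It commutes with $P_k$, so $P=P_{\mathcal I}P_k$ is an orthogonal projection.

The columns of $\Lambda$ are orthogonal with squared lengths $dv_j$. The Gaussian Poincaré inequality in the coordinates outside $\mathcal I$ thus gives $\|Z_n-P_{\mathcal I}Z_n\|\le L\sqrt\eta$. The continuation values of the payoffs $P_{\mathcal I}Z_n$ depend only on the coordinates in $\mathcal I$. By backward induction, they differ from $Q_n$ by at most $NL\sqrt\eta=L\delta$ in norm. Hence
$$\|(I-P)Q_n\|\le\|(I-P_{\mathcal I})Q_n\|+\|(I-P_k)Q_n\|\le L\delta+L\rho^{k+1}\le2L\delta.$$

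By Carbery and Wright (2001), every nonzero polynomial $p$ of degree at most $k$ in a Gaussian vector satisfies $\mathbb P(|p|\le s\|p\|)\le Cks^{1/k}$. Choosing $s$ so that the right side is $1/28$ gives
$$\mathbb E[\mathbf 1_{\Omega_0}p(w)^2]\ge(c/k^2)^k\,\mathbb E\,p(w)^2.$$
On $\Omega_0$ we have $c_j(u)^2\ge9^{-k}c_j(w)^2$ for $j\le k$. With (6), it follows that
$$\mathbb E\big[\mathbf 1_{\Omega_0}\|P_kh_u\|^2\big]\ge\chi\|Ph\|^2,\qquad\chi=(c\eta/k^2)^k.$$
Lemma 8, identity (5) and $\|h_u\|\le\|h\|$ now give $P\preceq a\Sigma+\delta^2I$, with $a=A_1(k,\delta\sqrt\chi)/\chi$. Here $\log a\le CN\log^2(1/\delta)$. For the stated $K$, Lemma 7 yields $\mathbb E\zeta\le2\delta$, so $\mathbb Ea_K\le4L\delta$. Theorem 5 concludes the proof. ∎

Finally, let $Z_n$ be a function of $(\epsilon_1,\dots,\epsilon_n)$, where $\epsilon_1,\dots,\epsilon_N$ are independent standard Gaussian vectors of total dimension $d$. Let $X_n\in\mathbb R^d$ consist of $\epsilon_1,\dots,\epsilon_n$, padded with standard Gaussian entries drawn afresh at each date. This is a Markov process with marginals $\gamma_d$, and the padding does not change the price.

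**Corollary 11.** *If the $Z_n$ belong to the Gaussian Sobolev space and $\sum_n\mathbb E|\nabla Z_n|^2\le L^2$, then*
$$\mathbb E|p_0-U_0|\le2^N\big(L/\sqrt{k+1}+\omega\|G\|+CN\Delta(G,t)\big).$$

*Proof.* We have $|\nabla U_n|^2\le|\nabla Z_n|^2+|\nabla Q_n|^2$ and $\mathbb E|\nabla Q_n|^2\le\mathbb E|\nabla U_{n+1}|^2$. By induction, $\sum_jj\|Q_n^{(j)}\|^2=\mathbb E|\nabla Q_n|^2\le L^2$. Hence $\|(I-P_k)Q_n\|\le L/\sqrt{k+1}$. Apply Proposition 6 and Theorem 5. ∎

## Appendix C. Optimality of the rate

### C.1 Lower bound

We return to the model of Section 3.1. A stopping time *uses* a family $\mathcal B$ of Borel sets if, for some $B\in\mathcal B$, having reached date $N-1$ it continues exactly when $X_{N-1}\in B$.

**Theorem 12.** *Let $k\ge1$ and $d\ge k^2$. Set $g_0=\dots=g_{N-2}=0$ and $g_{N-1}=\frac12$. Let $\mathcal B$ be a possibly random family with VC dimension at most $D$, where $1\le D\le c\lfloor d/k\rfloor^k$. Then there is a deterministic $g_N:\mathbb R^d\to[0,1]$ such that*
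$$\mathbb E\inf_{\tau\text{ uses }\mathcal B}\big(U_0-\mu(Z_\tau)\big)\ge\rho^k/4000.$$

*Proof.* Choose $k$ disjoint blocks of $s=\lfloor d/k\rfloor\ge k$ coordinates. Let $x_{\mathbf i}$ run through the $M=s^k$ products of one coordinate from each block. These are orthonormal Hermite polynomials of degree $k$. For random signs $\xi_{\mathbf i}$, independent of $\mathcal B$, put
$$H=M^{-1/2}\sum_{\mathbf i}\xi_{\mathbf i}x_{\mathbf i},\qquad g_N=\frac12+\frac{T_{100}H}{200}.$$
Averaging over the signs and over $x\sim\gamma_d$, we have $\mathbb EH^2=1$ and
$$\mathbb EH^4\le3\,\mathbb E\Big(\frac1M\sum_{\mathbf i}x_{\mathbf i}^2\Big)^2=3(1+2/s)^k<23.$$
By symmetry and Hölder's inequality, $\mathbb EH_+\ge1/(2\sqrt{23})>1/10$. Since $|H-T_{100}H|\le H^2/400$, we also have $\mathbb E_\xi\|H-T_{100}H\|<1/80$.

The function $T_{100}H-H$ is odd in each block, so its Hermite expansion contains only degrees at least $k$. By Mehler's formula,
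$$Q_{N-1}=\frac12+\frac{\rho^k}{200}(H+e),\qquad\|e\|\le\|H-T_{100}H\|.$$
A rule with continuation set $B$ earns at most $\frac12\mathbf 1_{X_{N-1}\notin B}+Z_N\mathbf 1_{X_{N-1}\in B}$ on every path, while $U_0=\gamma_d(\max(\frac12,Q_{N-1}))$. Its loss is therefore at least
$$\frac{\rho^k}{200}\Big(\gamma_d(H_+)-2\|e\|-\sup_{B\in\mathcal B}\langle H,\mathbf 1_B\rangle\Big).$$

By Bessel's inequality, the vectors $(\langle x_{\mathbf i},\mathbf 1_B\rangle)_{\mathbf i}$ lie in the unit ball, and their distances are at most $\gamma_d(B\triangle B')^{1/2}$. The bounds of Haussler and Dudley give
$$\mathbb E_\xi\sup_{B\in\mathcal B}\langle H,\mathbf 1_B\rangle\le C\sqrt{D/M}\le1/40$$
for small $c$. Averaged over $\xi$ and $\mathcal B$, the bracket is at least $\frac1{10}-\frac1{40}-\frac1{40}=\frac1{20}$. Some fixed choice of signs attains this bound. ∎

For $K$ basis functions and a constant, the sets $\{f>\frac12\}$ have VC dimension at most $K+1$. For ReLU networks of fixed depth with $K$ parameters, the dimension is $O(K\log K)$ (Bartlett et al., 2019). The theorem applies to both, however they are trained, provided that the basis or architecture is chosen independently of $g_N$.

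### C.2 Sharp rate

Let $\mathcal E$ be the supremum of $\mathbb E|p_0-U_0|$ over all measurable payoffs with values in $[0,1]$.

**Corollary 13.** *In the model of Section 3.1, the following statements hold.*

*(a) Use the leaky ReLU and let $\varepsilon\in(0,1)$. Then $\mathcal E\le\varepsilon$ whenever*
$$K\ge(Cd)^{\lceil2N\log(4N/\varepsilon)\rceil+1}\qquad\text{and}\qquad m/\log^4(em)\ge CKN^3/\varepsilon^2.$$

*(b) Fix $N$ and a non-integer $\kappa>1$. Let $k=\lceil\kappa\rceil$, $K=\lfloor d^\kappa\rfloor$ and $m\ge K\log^5K$. Then*
$$\frac{\rho^k}{4000}\le\liminf_{d\to\infty}\mathcal E\le\limsup_{d\to\infty}\mathcal E\le\min\Big(N,\,1+\frac{2N^2}k\Big)\rho^k.$$

*Proof.* (a) Apply Theorem 9 with $\delta=\varepsilon/(4N)$ and $k=\lceil2N\log(1/\delta)\rceil$. Then $\beta_{n,k}\le e^{-k/(2N)}\le\delta$. Since $1/\delta\le e^k$, we have $A/\delta^2\le C^k$, so the condition on $K$ gives $\omega\le2\delta$. Finally, $\Delta(G,\bar t)\le\sqrt{\bar t}$, so the condition on $m$ bounds the last term by $\varepsilon/4$.

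(b) Apply Theorem 9 with degree $k-1$. Both $d^{k-1}\log(K)/K$ and $\bar t$ tend to 0. Letting $\delta\to0$ afterwards gives $\limsup\mathcal E\le\sum_{n<N}\rho_n^k$. For $n\le N-2$,
$$\rho_n/\rho_{n+1}=\sqrt{1-(n+1)^{-2}}\le e^{-1/(2N^2)}.$$
The sum is thus at most $N\rho^k$, and also at most $\rho^k/(1-e^{-k/(2N^2)})\le(1+2N^2/k)\rho^k$.

For the lower bound, note that $K+1\le c\lfloor d/k\rfloor^k$ for large $d$. The payoffs of Theorem 12 are non-negative with $Z_0=0$, so $\mathbb Ep_0=\mathbb E\mu(Z_{\hat\tau_1})$. Hence $\mathbb E|p_0-U_0|\ge U_0-\mathbb Ep_0\ge\rho^k/4000$. ∎
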